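# Easy Questions for a Changing User: A Dimension-Free Price of Preference Changes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robots learn preferences from comparisons, and a comparison is easy when the two behaviors differ clearly in reward. The preference bandit of Kim et al. scores a query by this absolute difference. With $d$ features, $B_T$ preference changes, and $T$ rounds, existing methods relearn the user after each change and guarantee regret $\tilde O(d\sqrt{B_TT})$. In this paper, we ask what changes cost when the robot only has to match the question that is easiest on average. Unlike in ordinary bandits, they are not free: three trajectories already force regret $\Omega(\sqrt{B_TT/\log B_T})$. However, their leading cost does not depend on the dimension. For any set of $K$ queries, we obtain regret $\tilde O(\sqrt{B_TT}+d\sqrt{T\log K}+dB_T)$, and the last term disappears if preferences change only between batches. The guarantee extends to an easiest question that occasionally switches. It holds even when no learner can identify a nearly easiest question.

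**Keywords:** time-varying preferences; easy queries; logistic bandits; minimax regret

## 1. Introduction

In preference-based learning, a robot demonstrates two trajectories and the user picks one. Nearly tied trajectories produce unreliable answers, which makes easy questions valuable [1]. Kim et al. [2] introduced discounted preference bandits for users whose preferences change. Their regret has an unusual feature: a query $x$ is worth $\mu(|x^\top\theta_t|)$, the probability of a correct answer, while the robot observes a response with mean $\mu(x^\top\theta_t)$. Hence, the robot never observes a sample of its own reward.

Existing methods respond to a change by estimating the whole parameter again. The resulting bound $\tilde O(d\sqrt{B_TT})$ [3] is vacuous once preferences last fewer than $d^2$ rounds. Yet a question can remain easy through many changes. For instance, a user who alternates between strongly favoring a cautious path and strongly favoring a fast one always finds that comparison easy. We therefore ask: *what do preference changes cost if the benchmark question stays fixed, or switches only rarely?*

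With observed rewards and finitely many arms, such changes cost nothing [4]. That argument fails here because answers given under different preferences can cancel. Moreover, the total easiness $\sum_t\mu(|x^\top\theta_t|)$ is neither linear nor concave in $x$.

We show that the cost is $\sqrt{B_TT}$ up to logarithms, over a wide range of $B_T$. First, we propose the scouting preference bandit (SPB), which removes the factor $d$ from this term without any assumption relating successive preferences. Second, we prove a nearly matching lower bound with three trajectories. Finally, we show that matching the easiest question can be possible when naming it is not. The study is theoretical, and all proofs are in the appendices.

## 2. Related Work

### 2.1. Bandits with Time-Varying Parameters

For generalized linear bandits, discounting gives regret $\tilde O(d^{2/3}B_T^{1/3}T^{2/3})$ [5,6]. The reduction of Wei and Luo [3] gives $\tilde O(d\sqrt{B_TT})$ without knowing $B_T$. These bounds apply to easy questions once both orders of each pair are allowed, and they hold against an unrestricted comparator. We restrict the comparator and improve the dependence on $d$.

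The bound $\tilde O(B_T\sqrt{dT})$ stated in [2] is vacuous for $B_T\ge\sqrt T$. Its proof also drops a term $dT\ln(1/\gamma)$ between (A15) and (A16), so we do not rely on it.

### 2.2. Changes That Need Not Be Relearned

For multi-armed bandits with observed rewards, only switches of the comparator or of the best arm matter [4,7]. Sequential multi-task methods reduce the cost per task by competing with a small set of arms [8], or by assuming a common low-dimensional subspace and an ellipsoidal action set [9]. These are the closest results in spirit. In our setting, rewards are hidden, the query set is arbitrary, and the preferences may span the whole space.

### 2.3. Absolute-Value Objectives

Maximizing $\sum_t|x^\top\theta_t|$ on the sphere is $L_1$ principal component analysis. McCoy and Tropp [10] approximate it within a constant factor by a semidefinite relaxation. Bandit PCA [11] treats directly observed quadratic rewards. We also use a quadratic relaxation, but recover its entire gap by adapting to the current user. Our lower bounds adapt the indistinguishable priors used for $L_1$-norm estimation [12,13] and the idea of a hidden non-Gaussian direction [14].

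## 3. Problem Statement

### 3.1. Preliminaries

A query is the difference $x=\Phi(\xi^A)-\Phi(\xi^B)$ of the features of two trajectories. Let $\mathcal X\subset\mathbb R^d$ be a set of $K\ge2$ queries, which we may take to span $\mathbb R^d$. In round $t\le T$, the robot asks $X_t\in\mathcal X$ and receives $Y_t\in\{-1,1\}$. Given the past,

$$P(Y_t=1)=\mu(X_t^\top\theta_t),\qquad \mu(z)=(1+e^{-z})^{-1}.$$

The parameters $\theta_t$ are fixed in advance. Neither their values nor their change times are revealed.

### 3.2. Problem Formulation

For an integer $C\ge0$, define

$$\mathcal R_T(C):=\max_{x_1,\dots,x_T}\sum_{t=1}^T\mu(|x_t^\top\theta_t|)-\mathbb E\sum_{t=1}^T\mu(|X_t^\top\theta_t|),\tag{1}$$

where the maximum is over sequences in $\mathcal X$ with at most $C$ switches. Thus, $\mathcal R_T(0)$ compares the robot with the question that is easiest on average. If the easiest question of the current round switches at most $C$ times, then $\mathcal R_T(C)$ is exactly the expected cumulative regret of [2].

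Write $f(z):=\tanh(|z|/2)$, so that $\mu(|z|)=(1+f(z))/2$. On $[0,\infty)$, $f$ is increasing and concave, with $f'\le1/2$ and $|f''|\le1$.

## 4. Methods

SPB maintains a distribution $\pi$ on $\mathcal X$ and freezes it during episodes. To see the idea, fix $\theta$, let $z(x)=|x^\top\theta|$, and suppose that $z\le w$ on the support of $\pi$. Then

$$z\le\frac w2+\frac{z^2}{2w}\ \text{ everywhere},\qquad \mathbb E_\pi\Big[\frac w2+\frac{z^2}{2w}\Big]\le\frac{w+\mathbb E_\pi z}2.$$

The quadratic upper bound can be learned without knowing signs. Its mean can be earned by sampling from $\pi$ half of the time and asking a query of value $w$ otherwise. It suffices that $z\le w$ holds approximately in mean square. Such a query can be found by testing random *scouts* from $\pi$, at a cost independent of $d$.

Let $S\ge1$ be the reward bound of Assumption 1 in Section 5, and let $h\in[2,\sqrt T]$ be a power of two. For a sufficiently large constant $c_0=c_0(S)$, set

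$$\Lambda=\lceil c_0\ln T\rceil,\quad \kappa=f'(S),\quad b=\lceil8\Lambda/\kappa^2\rceil,\quad\beta=\Lambda^3dh,\quad\eta=(\Lambda^{14}d^2h)^{-1}.$$

Rounds are grouped into batches of size $b$. A final incomplete batch is played arbitrarily.

**Algorithm 1** Scouting Preference Bandit (SPB)

**Require:** $\mathcal X,T,S,h$

1. Let $\pi$ be uniform on $\mathcal X$.
2. Start an episode. Draw a default $Z_0$ and scouts $Z_1,\dots,Z_{h^2}$ independently from $\pi$.
3. In batch $n=1,2,\dots$ of the episode, take the four measurements of Section 4.1. Ask the query selected in Section 4.2 in the other $b-4\Lambda$ rounds.
4. End the episode when (3) holds, when $n=h^2$, or when no full batch remains. Call its length $\tau$.
5. Update $\pi$ by (5), and return to line 2 if a full batch remains.

### 4.1. Measurements

To *measure* $x$, ask it $\Lambda$ times. If the first answer is $Y$ and the initial run of equal answers has length $\ell$, return $\hat z=Y\sum_{j\le\ell}1/j$. This is a truncated inverse binomial estimator [15] of $x^\top\theta$.

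The first measurement in a batch is of $Z_0$. Let $\hat A_n(0)$ be the sum of these results over the first $n$ batches.

The second is of a scout $Z_i$, whose index is drawn with probability $p_i\propto1/i$. As in Hyperband [16], a few candidates are tested accurately and many are tested roughly. Let $\hat A_n(i)$ be the sum of the results for scout $i$, divided by $p_i$.

The last two measurements use the design exploration of linear bandits [17]. By the Kiefer–Wolfowitz theorem [18], there are linear coordinates and a distribution $\nu$ on $\mathcal X$ with $\mathbb E_\nu XX^\top=I$ and $\|x\|^2\le d$ on $\mathcal X$. Set

$$\gamma_n=\frac{\max(h,n)}{2h^2},\qquad q_n=(1-\gamma_n)\pi+\gamma_n\nu,\qquad M_n=\mathbb E_{q_n}XX^\top.$$

Draw $X,X'$ independently from $q_n$ and measure them in an order chosen by a fair coin. From the results $\hat z,\hat z'$, define

$$\hat a_n(x)=x^\top M_n^{-1}X\hat z,\qquad \hat a'_n(x)=x^\top M_n^{-1}X'\hat z'.$$

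### 4.2. Query Selection and Stopping

Batch $1$ selects $Z_0$. Batch $n+1$ selects the candidate with the largest index. The indices of the default, of scout $i\le n$, and of $x\in\mathcal X$ are, respectively,

$$\frac{|\hat A_n(0)|+\Lambda^3\sqrt n}n,\qquad\frac{|\hat A_n(i)|-\Lambda^3\sqrt{in}}n,\qquad\frac{|\sum_{l\le n}\hat a'_l(x)|-\beta}n.\tag{2}$$

Only the default receives an upper confidence bound, so it is abandoned only for a query certified to be at least as easy.

For a sequence $a$, write $a(J)=\sum_{l\in J}a_l$ and $\Gamma_n(a)^2=\sum_Ja(J\cap[1,n])^2$. Here $J$ ranges over all dyadic subintervals of $\{1,\dots,h^2\}$, which form at most $\Lambda$ levels. The episode stops after batch $n$ if

$$|\hat A_n(i)|\ge h+\Lambda^4\sqrt{in}\ \text{ for some }1\le i\le n,\quad\text{or}\quad\Gamma_n(\hat a'(x))\ge\Lambda^3\beta\ \text{ for some }x.\tag{3}$$

### 4.3. Quadratic Update

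Consider each dyadic $J$ whose two halves both meet $[1,\tau]$, and call these intersections $J_0,J_1$. Define

$$D_J(a)=\frac{|J_1|a(J_0)-|J_0|a(J_1)}{|J_0|+|J_1|},\qquad Q(a)=a([1,\tau])^2+\sum_JD_J(a)^2=:\sum_{n,l\le\tau}Q_{nl}a_na_l.$$

The terms $D_J$ vanish on constant sequences. They recover the easiness that cancels from the total when preferences change. With $w=h/\tau$ and $\lambda=f'(w)$, set

$$\hat g(x)=\frac\lambda{2h}\Big(\sum_{n\ne l}Q_{nl}\hat a_n(x)\hat a_l(x)-h^2\Big).\tag{4}$$

SPB then applies the fixed-share update [19]:

$$\pi(x)\leftarrow\Big(1-\frac1T\Big)\frac{\pi(x)e^{\eta\hat g(x)}}{\mathbb E_\pi e^{\eta\hat g}}+\frac1{TK}.\tag{5}$$

The running time is polynomial in $K$, $d$, and $T$.

## 5. Theoretical Analysis

We use two assumptions, both implied by those of [2].

**Assumption 1.** *For all $t$ and $x\in\mathcal X$, $|x^\top\theta_t|\le S$.*

**Assumption 2.** *There are at most $B_T$ rounds with $\theta_{t+1}\ne\theta_t$.*

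**Definition 1.** *A batch is clean if the parameter is constant on it, and dirty otherwise. Let $B'_T\le B_T$ be the number of dirty batches.*

The symbols $\tilde O$ and $\lesssim$ hide only powers of $\ln T$ and constants depending on $S$.

**Theorem 1.** *Under Assumptions 1–2, for every $C\ge0$, SPB satisfies*

$$\mathcal R_T(C)\lesssim T/h+h\big(B_T+(C+1)d^2\ln K\big)+dB'_T.$$

*Choosing $h$ to balance the first two terms gives*

$$\mathcal R_T(C)\le\tilde O\Big(\sqrt{B_TT}+d\sqrt{(C+1)T\ln K}+dB'_T\Big).$$

The proof is in Appendix A. One may replace $\ln K$ by $d$ by running SPB on a $1/T$-net of $\mathcal X$ in the norm with unit ball $\operatorname{conv}(\pm\mathcal X)$. Such a net needs at most $(3T)^d$ points.

The bound is $\tilde O(\sqrt{B_TT})$ whenever $(C+1)d^2\ln K\le B_T\le T/d^2$, which improves on [3] by a factor $d$. If changes occur only between batches, the restriction $B_T\le T/d^2$ is unnecessary. In that case, long-run average regret $\varepsilon$ against a fixed question requires preferences to last only $\tilde O(\varepsilon^{-2})$ rounds, in any dimension.

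Next, we show that the first term is necessary.

**Theorem 2.** *Let $\mathcal X$ consist of all comparisons among three trajectories with features $0,e_1,e_2\in\mathbb R^2$. For every $1\le B_T\le T$ and every algorithm, some sequence satisfying Assumptions 1–2 with $S=1$ has*

$$\mathcal R_T(0)\ge c\Big(\sqrt{B_TT/\ln(4B_T)}+B_T\Big),$$

*where $c>0$ is absolute. This holds even if the change times are announced.*

The proof is in Appendix B. Hence, the minimax regret over query sets is $\tilde\Theta(\sqrt{B_TT})$ in the range above. Finally, Theorem 1 cannot be obtained by first finding a good fixed question.

**Theorem 3.** *There is an absolute $c>0$ with the following property. For all large $d$ and $T=d^3$, there is a set of $4T$ queries in $\mathbb R^d$ such that the following holds for every positive integer $L\le cd/\ln d$. For any algorithm that outputs $\hat x\in\mathcal X$ after $T$ rounds, some sequence satisfying Assumption 1 with $S=1$, and changing only after multiples of $L$ rounds, gives*

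$$\max_{x\in\mathcal X}\sum_t\mu(|x^\top\theta_t|)-\sum_t\mu(|\hat x^\top\theta_t|)\ge\frac{cT}{(\ln d)^{3/2}}$$

*with probability at least $1/2$.*

The proof is in Appendix C. When $L$ is the largest permitted multiple of $b$, SPB has regret $\tilde O(T/\sqrt d)$ on these same instances.

## 6. Conclusions

When a robot competes with a fixed or rarely switching easy question, frequent preference changes cost $\tilde\Theta(\sqrt{B_TT})$ in the range identified above. The dimension is paid for when the benchmark switches, and it does not multiply this leading term. The method learns a quadratic relaxation across changes and earns its value by scouting between them.

SPB is tuned using bounds on $B_T$ and $C$, and its logarithmic factors are large. We have not shown that the coefficient of $\sqrt{(C+1)T}$ or the term $dB'_T$ is optimal. These points remain open.

## Appendix A. Proof of Theorem 1

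We may assume $d\le T$, since otherwise the bound is trivial. The tuned bound is also trivial if the balancing value of $h$ is below $2$.

**Unbiased measurements.** In a clean batch, let $p=\mu(x^\top\theta)$. A measurement has mean $\sum_{j\le\Lambda}(p^j-(1-p)^j)/j$, and the infinite series equals $x^\top\theta$. For the analysis, whenever all $\Lambda$ answers in such a measurement equal $Y$, add $Y\sum_{j>\Lambda}\mu(Yx^\top\theta)^{j-\Lambda}/j$ to the result. This makes it exactly unbiased. The run is altered with probability at most $2T\mu(S)^\Lambda\le T^{-2}$, which changes the regret by at most $1$. All measurements satisfy $|\hat z|\le\Lambda$.

**One episode.** Until the final step, we condition on the history before an episode. We imagine its measurements continuing up to batch $h^2$ or the horizon. We use the following notation.

- $k$ and $k'$ count the changes and the dirty batches inside the episode.
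- $\theta$ is the initial parameter, $z(x)=|x^\top\theta|$, and $m=\mathbb E_\pi f(z)$.
- $n_0\le h^2$ is the number of initial full batches throughout which the parameter equals $\theta$.
- The episode is *regular* if $\tau\le n_0$ and (3) holds at $\tau$. Let $\chi$ indicate this event.
- $U=\tau\,\mathbb E_\pi(f(w)-f(z))_+$, and $\|\cdot\|_\pi$ is the $L_2(\pi)$ norm.
- $A_n(x)$ is the sum, over the first $n$ batches, of the mean result of measuring $x$ in the scout position.

Let $\mathcal G$ be generated by the scouts $Z_1,Z_2,\dots$, their indices and measurements, the order coins, and the measurements defining $\hat a'$. Both $\tau$ and $\chi$ are $\mathcal G$-measurable, and $Z_0$ is independent of $\mathcal G$. Given $\mathcal G$, the $\hat a_n$ are independent. Their means $a_n(x):=\mathbb E[\hat a_n(x)\mid\mathcal G]$ depend only on the coins, and $a_n(x)$ is the true reward difference in a clean batch. The sequences $a,\hat a,\hat a'$ have a common unconditional mean $\bar a$.

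The function $a_n$ is the $L_2(q_n)$ projection of a function bounded by $\Lambda$ onto the linear functions. Together with $q_n\ge\pi/2$ and $M_n\succeq\gamma_nI$, this gives

$$\|a_n\|_\pi\le2\Lambda,\qquad \mathbb E[\hat a_n(x)^2\mid\mathcal G]\le s_n(x):=\Lambda^2x^\top M_n^{-1}x\le\frac{\Lambda^2d}{\gamma_n},\qquad\mathbb E_\pi s_n\le2\Lambda^2d.\tag{A1}$$

Also, $1/\gamma_n\le2h$ and $\sum_{n\le h^2}1/\gamma_n\le\Lambda h^2$.

**Lemma A1.** *With probability $1-O(T^2e^{-\Lambda})$, the following hold for all $1\le i\le n$ and all $x$:*

1. *$|\hat A_n(i)-A_n(Z_i)|\le\Lambda^3\sqrt{in}$, and $|\hat A_n(0)-nZ_0^\top\theta|\le\Lambda^3\sqrt n$ if $n\le n_0$.*
2. *$\pi\{|A_n|>\max_{1\le j\le i}|A_n(Z_j)|\}\le\Lambda/i$.*
3. *$\Gamma_n(u(x)-\bar a(x))\le\beta$ for each $u\in\{a,\hat a,\hat a'\}$.*

**Proof.** We use Bernstein's inequality in Hilbert space [20]. If independent centered vectors have norms at most $H$ and total second moment at most $v$, their sum has norm at least $r$ with probability at most $2\exp(-r^2/(2v+2Hr/3))$.

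For the scouts, take $H=i\Lambda^2/2$ and $v=ni\Lambda^3$, using $1/p_i\le i\Lambda/4$. For the default, take $H=2\Lambda$ and $v=n\Lambda^2$.

Item 2 is trivial for $i\le\Lambda$. Otherwise, it fails with probability at most $(1-\Lambda/i)^i$.

For item 3, let $\mathbf e_l=(\mathbf 1\{l\in J\})_J$ and center the vectors $\mathbf e_l\otimes M_l^{-1}X\hat z$. They satisfy $H=4\Lambda^{3/2}\sqrt d\,h$ and $v\le\Lambda^3\sum_l\operatorname{tr}M_l^{-1}\le\Lambda^4dh^2$. The same bounds hold for the primed vectors and for the conditional means. Take $r=\Lambda^3\sqrt d\,h$ and use $\|x\|\le\sqrt d$. □

Call this the *good event*. All per-episode quantities whose expectations we take are bounded by a fixed power of $\Lambda T$. For large $c_0$, we may therefore use the good event inside expectations, with a total error of $O(1)$ over all episodes. We omit this error.

**Lemma A2.** *On the good event, for all $n\le\tau$ and all $x$,*

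$$\mathbb E_\pi(|A_n|-h)_+^2\lesssim n,\qquad\Gamma_n(a(x)),\ \Gamma_n(\hat a(x))\le2\Lambda^3\beta.\tag{A2}$$

*In particular, $\|A_n\|_\pi\lesssim h$.*

**Proof.** For $n<\tau$, condition (3) fails. Hence $|A_n(Z_j)|\le h+2\Lambda^4\sqrt{in}$ for $j\le i\le n$. The function $F=(|A_n|-h)_+^2/(4\Lambda^8n)$ is at most $n$, and item 2 gives $\pi\{F>i\}\le\Lambda/i$. Thus $\mathbb E_\pi F\le\Lambda^2$. The last batch changes $A_n$ by at most $\Lambda$.

Likewise, the last batch increases $\Gamma_n(\hat a'(x))$ by at most $2\Lambda^{3/2}dh\le\beta$. Item 3 then bounds both seminorms by $(\Lambda^3+3)\beta$. □

**Lemma A3.** *Let $y_n$ be the value of $z$ at the query selected in batch $n$. On the good event, a regular episode has $w\le S$ and*

$$\sum_{n\le\tau}f(y_n)\ge\tau\max\{f(w),f(z(Z_0))\}.$$

**Proof.** A constant sequence with absolute value $z$ has $\Gamma_\tau\le\sqrt\Lambda\,\tau z$. By Lemma A1, condition (3) therefore implies

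$$\tau z(Z_i)\ge h+(\Lambda^4-\Lambda^3)\sqrt{i\tau}\ \text{ for some }i\ge1,\quad\text{or}\quad\tau z(x)\ge h+\Lambda^2\beta\ \text{ for some }x.\tag{A3}$$

Either case gives $w\le S$. The confidence bounds in (2) are valid, so $y_n\ge z(Z_0)$ always. Moreover, $y_{n+1}$ is at least the largest index minus $2\Lambda^3/\sqrt n$.

In the first case of (A3), $y_{n+1}\ge z(Z_i)-4\Lambda^3\sqrt{i/n}$; this is trivial when $n<i$. Since $\kappa\le f'\le1/2$ on $[0,S]$,

$$\sum_nf(y_n)\ge\tau f(z(Z_i))-5\Lambda^3\sqrt{i\tau}\ge\tau f(w).$$

In the second case, $y_{n+1}\ge z(x)-2\beta/n-2\Lambda^3/\sqrt n$. The sum is then at least $\tau f(z(x))-\Lambda\beta\ge\tau f(w)$. □

**Lemma A4.** *Let $W=b^{-1}\sum_tf(X_t^\top\theta_t)$, summed over the episode. Then*

$$\mathbb EW\ge\mathbb E\big[\chi\,(\tau m+(1-\kappa/2)U)\big]-\tilde O(\mathbb E\tau/h).$$

**Proof.** Rewards are nonnegative, so we may assume $n_0\ge1$ and count only the first $\tau_0=\min(\tau,n_0)$ batches. Put $\rho=4\Lambda/b\le\kappa^2/2$.

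By Lemma A3 and the independence of $Z_0$, the selected queries contribute at least $(1-\rho)\mathbb E[\chi(\tau m+U)]$. The default measurements contribute $\frac\rho4\mathbb E[\tau_0m]$. Each design measurement contributes at least $\frac\rho4\mathbb E\sum_{n\le\tau_0}(1-\gamma_n)m$. Since $m\le1$ and $\tau_0m\lesssim h$, we have $\sum_{n\le\tau_0}\gamma_nm\lesssim\tau/h$.

The scouts contribute $\frac\rho4\sum_ip_i\mathbb E[\tau_0f(z(Z_i))]$, and they are correlated with $\tau_0$. Because $\rho+\rho/(4\kappa)\le\kappa/2$, it remains to prove

$$\mathbb E\big[\tau_0(m-f(z(Z_i)))\big]\le\mathbb E[\chi U]/\kappa+\tilde O(\mathbb E\tau/h).\tag{A4}$$

Let $n_*$ be the largest value that $\tau_0$ can take on the good event, and put $\Delta_*=(n_*z-h)_+$. These are deterministic. By (A2), $n_*\max z\le2\Lambda^3\beta$ and $\mathbb E_\pi\Delta_*^2\le Pn_*$, where $P\ge1$ is a fixed power of $\Lambda$.

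Suppose that the good event holds and $\tau\le n_*/(4\Lambda P)$. The episode is then regular, and the second case of (A3) is impossible. The first case forces $\Delta_*(Z_j)^2\ge jn_*^2/\tau\ge4\Lambda Pjn_*$ for some $j$. By Markov's inequality, this has probability at most $\sum_{j\le h^2}1/(4\Lambda j)\le1/4$. Consequently, $n_*\lesssim\mathbb E\tau$.

Since $\mathbb Ef(z(Z_i))=m$, the left side of (A4) equals $\mathbb E[(n_*-\tau_0)(f(z(Z_i))-m)]$. On the good event, this integrand vanishes unless $\tau<n_*$, in which case the episode is regular. In that case, write $r=1-\tau/n_*$ and $m=f(v)$ with $v\ge0$. Concavity gives $v\le\mathbb E_\pi z$, and $w\le S$ gives $(h-\tau v)_+\le U/\kappa$. Splitting $z(Z_i)-v$ at $h/n_*$ bounds the integrand by

$$\frac{r\Delta_*(Z_i)}2+\frac{(h-n_*v)_+}2\le\frac{hr^2}4+\frac{\Delta_*(Z_i)^2}{4h}+\frac U{2\kappa}.$$

Furthermore, $hr=(h-\tau v)+\tau(v-h/n_*)\le U/\kappa+\mathbb E_\pi\Delta_*$. Multiplying by $r\le1$ and applying the AM–GM inequality gives $hr^2\le2U/\kappa+\mathbb E_\pi\Delta_*^2/h$. Taking expectations proves (A4). □

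Now define

$$g(x)=\frac\lambda{2h}\big(Q(a(x))-h^2\big),\qquad\delta(x)=\frac\lambda{2h}\sum_nQ_{nn}a_n(x)^2\ge0,$$

so that $\mathbb E[\hat g\mid\mathcal G]=g-\delta$. The matrix $(Q_{nl})$ is positive semidefinite with $|Q_{nl}|\le\Lambda$. Both $Q(u)$ and $\sum_{n\le\tau}u_n^2$ are at most $\Gamma_\tau(u)^2$. Hence, on the good event, (A2) gives

$$\eta\max\{|\hat g|,|g|,\delta\}\le2/\Lambda\le1/6.\tag{A5}$$

**Lemma A5.** *For every $x$,*

$$\sum_{n\le\tau}f(a_n(x))\le\tau f(w)+\mathbb E[\hat g(x)\mid\mathcal G]+\tilde O(\tau/h+kh+k'd).$$

**Proof.** At each split, $|a(J_0)|+|a(J_1)|\le|a(J_0\cup J_1)|+2|D_J|$. A nonzero $D_J$ requires a change inside $J_0\cup J_1$, so there are at most $\Lambda k$ such terms. Summing over the tree and applying AM–GM,

$$\sum_n|a_n|\le|a([1,\tau])|+2\sum_J|D_J|\le\frac h2+\frac{Q(a)}{2h}+2\Lambda kh.$$

Concavity gives $f(a_n)\le f(w)+\lambda(|a_n|-w)$. Thus $\sum_nf(a_n)\le\tau f(w)+g+\Lambda kh$. Finally, $a_n^2\le S^2$ in clean batches, and $a_n^2\le2\Lambda^2dh$ in dirty batches by (A1). Hence $\delta\lesssim\tau/h+k'd$. □

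**Lemma A6.** *We have*

$$\mathbb E\big[\tau f(w)+\mathbb E_\pi(\hat g+\eta\hat g^2)\big]\le\mathbb EW+\tilde O\big(\mathbb E[\tau/h+(1-\chi)(k+1)h]\big).$$

**Proof.** *Variance.* Let $V=\sum_{n\le\tau}s_n$. By (A1), $V\lesssim dh^2$ and $\mathbb E_\pi V\lesssim d\tau$. By independence, the conditional variance of the double sum in (4) is at most

$$4\sum_ns_n\Big(\sum_{l\ne n}Q_{nl}a_l\Big)^2+2\sum_{n\ne l}Q_{nl}^2s_ns_l\lesssim VQ(a)+V^2.$$

Here we used $(\sum_lQ_{nl}a_l)^2\le Q_{nn}Q(a)$ and $a_n^2\le s_n$. Since $\lambda Q(a)=\lambda h^2+2hg$, AM–GM gives

$$\operatorname{Var}(\hat g\mid\mathcal G)\le\tilde O(V+V|g|/h+V^2/h^2)\le g^2+\tilde O(V+V^2/h^2).$$

The last term has $\pi$-mean $\tilde O(d^2\tau)$. Also, $(g-\delta)+\eta(g-\delta)^2\le g+2\eta g^2$ by (A5). Therefore,

$$\mathbb E\big[\tau f(w)+\mathbb E_\pi(\hat g+\eta\hat g^2)\mid\mathcal G\big]\le\mathbb E_\pi G+\tilde O(\tau/h),\qquad G:=\tau f(w)+g+3\eta g^2.$$

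*Regular episodes.* Here $g=\tau\lambda(z^2-w^2)/(2w)$ and $\lambda\ge\kappa$. If $z\le w$, then $g\le-\tau\lambda(w-z)/2\le-\kappa\tau(f(w)-f(z))$. By (A5),

$$G\le\tau f(w)+g/2\le\tau f(z)+(1-\kappa/2)\,\tau(f(w)-f(z)).$$

If $z>w$, put $\Delta=\tau z-h$, so that $g=\lambda\Delta+\lambda\Delta^2/(2h)$. By (A2), $\tau z\le2\Lambda^6dh$. Thus $g\le\Lambda^6d\Delta$ and $3\eta g^2\le\Delta^2/h$. Taylor's theorem and $1/\tau\le S/h$ give $\tau f(w)+\lambda\Delta\le\tau f(z)+S\Delta^2/(2h)$. Hence $G\le\tau f(z)+O(S\Delta^2/h)$.

Averaging both cases and using (A2),

$$\mathbb E_\pi G\le\tau m+(1-\kappa/2)U+\tilde O(\tau/h).$$

*Other episodes.* Let $J\subseteq[1,\tau]$ be an interval containing $k_J$ changes. The sum $a(J)$ differs from the corresponding increment of $A_n$ only in dirty batches. There are at most $\min(k_J,h^2)\le h\sqrt{k_J}$ of these, and each contributes at most $3\Lambda$ in $\|\cdot\|_\pi$. Lemma A2 gives $\|a(J)\|_\pi^2\lesssim h^2(1+k_J)$.

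Since $D_J=0$ on intervals without changes, summing over levels gives $\mathbb E_\pi Q(a)\lesssim h^2(1+k)$. Thus $\mathbb E_\pi G\le h/2+2\mathbb E_\pi|g|\lesssim h(1+k)$. Lemma A4 completes the proof. □

**Proof of Theorem 1.** Fix a comparator sequence with at most $C$ switches. Let $x_e$ be its query in the first round of episode $e$, which is determined by the preceding history. By (A5), $\ln\mathbb E_\pi e^{\eta\hat g}\le\eta\mathbb E_\pi(\hat g+\eta\hat g^2)$. Take logarithms in (5), telescope over each run of equal $x_e$, and use $\pi\ge1/(TK)$. This gives

$$\sum_e\hat g_e(x_e)\le\sum_e\mathbb E_{\pi_e}(\hat g_e+\eta\hat g_e^2)+\frac{(C+1)\ln(TK)+2}\eta.\tag{A6}$$

Suppose that the comparator switches $j$ times inside an episode. We claim that its total $f$-reward there, divided by $b$, is at most

$$\sum_nf(a_n(x_e))+\tilde O(kh+jd^2h).\tag{A7}$$

For $j=0$, only dirty batches cause a discrepancy. For $j\ge1$, discard the at most $k+j$ batches that contain a change or a switch. A run of the comparator with $k_i$ changes splits into $\tilde O(k_i+1)$ dyadic intervals with constant parameter. By Cauchy–Schwarz and (A2), its reward is $\tilde O(\sqrt{k_i+1}\,dh)\le\tilde O(k_ih+d^2h)$. Summing over the at most $j+1$ runs proves (A7).

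Now sum (A7) over episodes and apply Lemma A5, (A6), and Lemma A6 in turn. An episode that is not regular contains a change, has length $h^2$, or is the last one. Hence $\sum_e(1-\chi)(k+1)h\le2B_Th+T/h+h$. We obtain

$$\mathcal R_T(C)/b\lesssim T/h+B_Th+dB'_T+(C+1)d^2h\ln K.$$

Since $b\lesssim1$, the theorem follows. □

## Appendix B. Proof of Theorem 2

**Proof.** Write $B=B_T$. Use $B$ blocks of length $L=\lfloor T/B\rfloor$, and set the parameter to zero afterward. Put

$$r=2\ln(4B),\qquad\sigma=\frac{c_1}{\sqrt{L\min(L,r)}},\qquad u_0=\tanh(1/2),$$

where $c_1\le1/2$ is a small constant.

*Two distributions.* The density $\phi(s)=\frac3{2\pi}(\sin s/s)^4$ has second moment $3/4$. Its characteristic function $\hat\phi$ is proportional to the fourfold convolution of $\mathbf 1_{[-1,1]}$. Thus $\hat\phi$ is nonnegative, vanishes outside $[-4,4]$, and is at least $1/2$ on $[-1,1]$.

Let $U_\pm=u_0\sin(\sigma s)$, where $s$ has the probability density $\phi(s)(1\mp\cos5s)$. Then $\mathbb EU_\pm^2\le2\sigma^2$. The series $|\sin\alpha|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2j\alpha}{4j^2-1}$ gives

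$$\varepsilon:=\mathbb E|U_+|-\mathbb E|U_-|=\frac{4u_0}\pi\sum_{j\ge1}\frac{\hat\phi(2j\sigma-5)}{4j^2-1}\ge c_2\sigma.$$

The last step keeps the terms $2/\sigma\le j\le3/\sigma$, and $c_2>0$ is absolute.

*Indistinguishability.* For $y\in\{-1,1\}^L$, let $P_y(s)=\prod_i(1+y_iu_0\sin\sigma s)/2$. Consider $L$ conditionally independent signs with mean $U_+$ or $U_-$. The total variation distance between their two laws is at most $\sum_y|\int P_y(s)\phi(s)e^{5is}ds|$.

The integrand is entire and decays as $|s|^{-4}$ in horizontal strips, so we may move the integral to $\operatorname{Im}s=r$. On this line, $\int|\phi|\le e^{4r}$. The identity $|1+\sin\zeta|+|1-\sin\zeta|=2\cosh(\operatorname{Im}\zeta)$ and convexity in $u_0$ give $\sum_y|P_y|\le\cosh(\sigma r)^L$. The distance is therefore at most

$$\exp\big(-r+L\min(\sigma r,\sigma^2r^2)\big)\le e^{-r/2}=\frac1{4B}.$$

*Two users.* Let $a=\mathbb E|U_+|$, and describe a parameter by the mean answers to $e_1$ and $e_2$. In each block independently, user 1 draws this pair from $(U_+,0)$, $(0,U_-)$, and $(a,a)$ with equal probabilities. User 2 exchanges $U_+$ and $U_-$. Assumption 1 holds with $S=1$.

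For user $j$, the queries $\pm e_j$ have mean $f$-reward $2a/3$, and the other comparisons have mean $(2a-\varepsilon)/3$. In the first two types of block, all answers can be generated from the $L$ signs above and fair coins. The third type is identical for both users. Hence the two complete histories have total variation distance at most $1/4$.

*Adaptation within a block.* Let $\tilde X_t$ be the query that the algorithm would ask if the answers in the current block were fair coins. It is independent of the current parameter. Given that parameter, let $\bar u=\max_xf(x^\top\theta_t)$. Each answer has KL divergence at most $\bar u^2$ from a fair coin. Pinsker's inequality gives

$$\mathbb Ef(X_t^\top\theta_t)\le\mathbb Ef(\tilde X_t^\top\theta_t)+\sqrt L\,\mathbb E\bar u^2\le\mathbb Ef(\tilde X_t^\top\theta_t)+2c_1\sigma.$$

Averaged over $j\in\{1,2\}$, the probability that $\tilde X_t\ne\pm e_j$ under user $j$ is at least $3/8$. Each of the $BL\ge T/2$ rounds thus loses at least $\varepsilon/8-2c_1\sigma\ge c_2\sigma/16$ in $f$-reward against $e_j$, provided that $c_1\le c_2/32$. Some realization of the parameters therefore has regret $\Omega(T\sigma)$. Finally, $T\sigma\ge c_1\max\{B,\sqrt{BT/r}\}$. □

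## Appendix C. Proof of Theorem 3

**Proof.** Random sign matrices satisfy the restricted isometry property [21]. In particular, if $d\ge c_3s\ln K$ for an absolute $c_3$, there are $K$ unit vectors with $\|\sum_x\alpha_xx\|\ge\|\alpha\|/2$ for every $s$-sparse $\alpha$. Take $K=4T$ and $s=\lfloor cd/\ln d\rfloor+1$, with $c$ small. Every query is then at distance at least $1/2$ from the span of any $L$ others.

Set $\omega=\sqrt{24\ln T}$. In each block of $L$ rounds, independently draw $\theta=\zeta/\omega$. Under $P_0$, the vector $\zeta$ is standard Gaussian. Under $P_v$, for $v\in\mathcal X$, its density relative to the standard Gaussian is

$$\frac{1-\cos(\omega v^\top\zeta)}{1-e^{-\omega^2/2}}.$$

*The query $v$ is hidden.* Fix a history that never asks $v$. The likelihood of one block is a nonnegative function of the projection of $\zeta$ onto the span of that block's queries. Given this projection, the Gaussian mean of $\cos(\omega v^\top\zeta)$ has absolute value at most $e^{-\omega^2/8}=T^{-3}$. Thus the $P_v$-probability of the history is at least $(1-T^{-3})^T$ times its $P_0$-probability.

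The algorithm asks or outputs at most $T+1$ of the $4T$ queries. Averaging under $P_0$ shows that, for some $v$, it neither asks nor outputs $v$ with $P_v$-probability at least $0.7$.

*The query $v$ is easiest.* Let $N$ be standard normal with density $\varphi$, and put $m_0=\mathbb Ef(N/\omega)$. By the same conditioning argument, every $x\ne v$ has mean $f$-reward $m_0+O(T^{-3})$ under $P_v$. The mean for $v$ is at least $m_0-\mathbb E[f(N/\omega)\cos\omega N]$. With $F(s)=\tanh(s/(2\omega))\varphi(s)$, three integrations by parts give

$$-\mathbb E[f(N/\omega)\cos\omega N]=\frac{2F'(0)}{\omega^2}-\frac2{\omega^3}\int_0^\infty F'''(s)\sin(\omega s)\,ds=\frac1{\sqrt{2\pi}\,\omega^3}+O(\omega^{-4}).$$

There are at least $d^2$ blocks. By Hoeffding's inequality and a union bound, all $4T$ time-averaged rewards are within $\omega^{-3}/10$ of their means with probability $1-o(1)$. The density ratio is at most $3$, so Gaussian tails also give $|x^\top\theta_t|\le1$ for all $x$ and $t$ with probability $1-o(1)$.

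Hence, with $P_v$-probability at least $0.6$, the sequence is admissible and $\hat x$ loses $\Omega(T/\omega^3)$ against $v$. Conditioning on a suitable admissible sequence proves the theorem. □
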